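# How Accurate Can Two Sketches Be at High Similarity?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Odd Sketch estimates the Jaccard similarity $J$ of two sets from two $n$-bit summaries. When it is tuned to a similarity close to 1 and $n$ is large, its mean square error is about $8.39(1-J)^2/n$. We show that the best constant attainable by *any* pair of $n$-bit summaries, linear or not, lies between 4.08 and 4.92. The bounds are asymptotic in $n$, for a narrow range of similarities close to 1, and in the worst case over arbitrarily large sets. The upper bound is attained by a compressed parity sketch with exhaustive decoding.

The lower bound is our main result. If one of the two sets is available in full, the constant 2.89 is known to be achievable, so we obtain a strict separation between sketching and one-way communication. We also treat symmetric differences that are much smaller than the sketch. If a given relative error is required for all differences up to a bound, a compressed Odd Sketch is asymptotically optimal among all sketches.

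**Keywords:** Jaccard similarity; Odd Sketches; Simultaneous messages; Lower bounds

## 1. INTRODUCTION

In near-duplicate detection, each set is reduced to a short summary before it is known which other sets it will be compared with. The quantity to be estimated is usually

$$J(S_1,S_2)=\frac{|S_1\cap S_2|}{|S_1\cup S_2|}.$$

Mitzenmacher, Pagh and Pham [12] asked how well $J$ can be estimated from two summaries of $n$ bits. Their Odd Sketch has mean square error (MSE) of order $(1-J)^2/n$ near the similarity it is tuned for. This order is optimal, so any further saving in space must come from the constant. That leaves the following question:

*What is the least $C$ such that two $n$-bit summaries can give MSE $C(1-J)^2/n$ when $J$ is close to 1?*

We locate $C$ between 4.08 and 4.92, which determines the optimal standard error to within 10%.

### 1.1 Earlier Sketches and Bounds

#### 1.1.1 Parity sketches

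The minima of two sets under a random permutation agree with probability $J$ [3]. Hashing the minimum to a random bit gives a *1-bit minhash*, and the bits of the two sets then have correlation $J$. Li and König [11] introduced this scheme and also proposed taking exclusive-ors of pairs of such bits. The Odd Sketch [12] hashes the elements of a set, or its minhashes, into bins and keeps the parity of each bin.

Körner and Marton [10] showed that a sparse exclusive-or of two strings can be recovered from short linear hashes of the strings. Shimokawa and Amari [17] suggested using this for estimation, and Haim and Kochman [8] analyzed it for hypothesis testing. Hashing to parities followed by a second compression step is also the standard approach to small Hamming distances [9]. Our upper bounds are direct combinations of these ideas.

#### 1.1.2 Lower bounds

Lower bounds up to unspecified constants are known for approximate Hamming distance [4] and for set intersection size [14]. Sağlam [16] proved that deciding whether a Hamming distance is at most $m$ takes $\Omega(m\log m)$ bits.

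The closest earlier work is by Hadar, Liu, Polyanskiy and Shayevitz [7]. Two parties hold arbitrarily long strings of uniform bits with correlation $\rho$, known up to $o(1)$, and exchange $n$ bits. By their Theorems 1 and 2, the minimax MSE for $\rho$ is asymptotically between

$$\frac{(1-|\rho|)^2}{2n\ln 2}\qquad\text{and}\qquad\frac{(1-\rho^2)^2}{2n\ln 2},\tag{1}$$

and the upper bound needs only one message. The lower bound gives $C\ge 0.72$. The upper bound, applied to 1-bit minhashes, gives the constant $2/\ln2<2.89$ when the estimator sees one summary and the *whole* second set. So no argument that limits only one summary can prove $C\geq 2.89$.

Optimality results that limit both messages are known for restricted encoders, such as threshold functions [1] and linear maps [5, 6], and concern correlations near zero or of opposite signs. The sharp constant of Pettie and Wang [15] for cardinality estimation is likewise for a restricted class of sketches.

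### 1.2 Our contribution

An *$n$-bit scheme* on a finite universe consists of two maps from subsets to $\{0,1\}^n$ and an estimator that sees only the two images. All three may depend on a shared random seed, and they are otherwise arbitrary. In our upper bounds the two maps are equal and use fully random hashing.

For an interval $I$, let $E_n(I)$ be the least worst-case MSE of an $n$-bit scheme on pairs with similarity in $I$, in the supremum over finite universes. Put

$$V^-(J)=\inf_I\liminf_{n\to\infty} nE_n(I),\qquad V^+(J)=\inf_I\limsup_{n\to\infty} nE_n(I),$$

where $I$ ranges over intervals with $J$ in their interior.

**THEOREM 1.** *For every $J\in(1/3,1)$,*

$$V^-(J)\ge 4.089\,\psi(J)^2,\qquad \psi(J)=\frac{(1+J)(3J-1)}{4}\ln\frac{1+J}{3J-1}.$$

*For all $J$ sufficiently close to 1,*

$$4.08\,(1-J)^2\le V^-(J)\le V^+(J)\le 4.92\,(1-J)^2.$$

The corresponding constant for the Odd Sketch is $e^2+1\approx8.39$ (Section 4). Its error at high similarity can therefore be reduced by a factor of 1.7, but not by a factor of 2.06.

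Odd Sketches also estimate $D=|S_1\Delta S_2|$ directly. Let $n_{\rm abs}(m,\theta)$ be the least $n$ that suffices, on every finite universe, for MSE at most $\theta m$ whenever $D\le m$. Define $n_{\rm rel}(m,\theta)$ in the same way with the stronger requirement of MSE at most $\theta D^2/m$.

**THEOREM 2.** *For sufficiently small $\theta>0$ and all $m\ge m_0(\theta)$,*

$$\frac{n_{\rm rel}}m=\log_2\frac{2e}{\theta}\pm O(\sqrt\theta),\qquad \log_2\frac{5.04}{\theta}-O(\sqrt\theta)\le\frac{n_{\rm abs}}m\le\frac{n_{\rm rel}}m .$$

*The implied constants are absolute, and the upper bound is attained by a compressed Odd Sketch.*

As $2e\approx5.44$, the bounds on $n_{\rm abs}$ differ by less than $0.11m$ bits for small $\theta$.

For the lower bounds we let the two sets be the endpoints of a random walk. We distribute the variance of an arbitrary estimator over pairs of times $a\le b$ along the walk. The first summary must be long if the $b$-marginal of this distribution is small on part of its range, and the same holds for the second summary and the $a$-marginal. Short summaries therefore require both marginals to be nearly flat. The new step is to prove monotonicity properties of the distribution that prevent this.

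## 2. COMPRESSED ODD SKETCHES

### 2.1 Construction

Start with a parity sketch of $B$ bits, and store its product with a shared uniformly random $n\times B$ matrix over $\mathbb F_2$. Let $Z$ be the exclusive-or of the two uncompressed sketches, and let $z$ be its weight. The exclusive-or of the stored summaries is the image of $Z$. The estimator searches for a vector of least weight with this image. We make no claim about the efficiency of this search.

**LEMMA 1.** *If $z\le w$, then $Z$ is recovered except with probability at most $2^{-n}\sum_{i\le w}\binom Bi$.*

PROOF. Each other vector of weight at most $w$ has the same image as $Z$ with probability $2^{-n}$. ∎

### 2.2 Estimation

#### 2.2.1 The upper bound for small differences

Use the Odd Sketch of the set itself, with $B=\lceil 2m(1+3\theta)/\theta\rceil$ bins. Let $z_j$ be the number of odd bins after $j$ elements of $S_1\Delta S_2$ have been inserted. Then

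$$\mathbf E[z_{j+1}\mid z_j]=(1-2/B)z_j+1,\qquad \mathbf{Var}[z_{j+1}\mid z_j]\le 4j/B.$$

Hence $\mathbf{Var}[z]\le2D^2/B$ and $\mathbf E[z]=\zeta(D)$, where $\zeta(x)=\frac B2(1-(1-2/B)^x)$.

Clip $z$ to $[0,\zeta(m)]$ and, as in [12], apply $\zeta^{-1}$. Since $\zeta'\ge1-2m/B$ on $[0,m]$, the MSE is at most

$$\frac{2D^2}{B(1-2m/B)^2}\le\frac{\theta D^2}{m}\cdot\frac{1+3\theta}{(1+2\theta)^2}.$$

The last factor is less than 1. Compress to $n=\lceil m\log_2(eB/m)+4\log_2m\rceil$ bits. By Lemma 1, decoding failures add at most $m^{-2}$ to the MSE, and they add nothing when $D=0$. For large $m$ this gives $n_{\rm rel}/m\le\log_2(2e/\theta)+O(\theta)$.

#### 2.2.2 The upper bound for Jaccard similarity

Let each of the $B$ bits be the exclusive-or of $k$ independent 1-bit minhashes. The bits of $Z$ are then independent with mean $(1-J^k)/2$.

For $I=[J_1,J_2]\subset(0,1)$, clip $1-2z/B$ to $[J_1^k,J_2^k]$ and take the $k$th root. On $I$ the MSE is at most

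$$\frac{1-J_1^{2k}}{Bk^2J_1^{2k-2}}.$$

Fix $p<1/2$ slightly above $(1-J_1^k)/2$. Take the largest $B$ with $BH_2(p)+2\log_2B\le n$, where $H_2$ is the binary entropy. By a Chernoff bound and Lemma 1, decoding fails with probability $O(B^{-2})$. Shrinking $I$ and the slack in $p$ gives

$$V^+(J)\le c(J^k)\,(J\ln J)^2,\qquad c(r)=H_2\!\Big(\frac{1-r}2\Big)\frac{1-r^2}{(r\ln r)^2}.$$

We have $c(0.6)<4.919$ and $|J\ln J|\le1-J$. As $J\to1$ we can choose $k$ so that $J^k\to0.6$. This proves the upper bound in Theorem 1.

## 3. ANALYSIS OF ARBITRARY SKETCHES

### 3.1 The hard instance

Identify sets with points of $\{0,1\}^N$. Let $X_0$ be uniform, and let $(X_s)_{0\le s\le1}$ flip each coordinate independently at rate $\lambda$. The inputs are $X_0$ and $X_1$. Their summaries are $M_1$ and $M_2$, and the estimate is $\Phi=\Phi(X_0,X_1)$. We measure the response of the estimate to the distance by

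$$\sigma=\lambda\frac{d}{d\lambda}\mathbf E[\Phi].$$

Averaging the estimator over all seeds that give the same two maps preserves its mean and increases neither its variance nor its MSE. We may thus assume that there are finitely many seeds. Functions below depend on the seed implicitly, and $\mathbf E$ includes the average over it.

**THEOREM 3.** *For every $N$, every $\lambda>0$ and every $n$-bit scheme, $\mathbf{Var}[\Phi]\ge4.089\,\sigma^2/n$.*

We prove this in Sections 3.2–3.5, where we assume $\sigma\ne0$.

Write $x^j$ for $x$ with coordinate $j$ flipped, and put $\nabla_jF(x)=F(x^j)-F(x)$. The walk is reversible, with generator $L=\lambda\sum_j\nabla_j$ and semigroup $P_s=e^{sL}$. All these operators commute. On a function of two sets, $\nabla'_j$ acts on the first argument and $\nabla''_j$ on the second. For a quantity depending on a point and a coordinate, put

$$\langle F\rangle=\lambda\sum_j\mathbf E[F_j(x)],\qquad x\text{ uniform}.$$

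### 3.2 Decomposing the variance

Let $T=\{(a,b):0\le a\le b\le1\}$. For a function $\Psi$ of two sets and $(a,b)\in T$, define

$$\Psi_{a,b}=(P_a\otimes P_{1-b})\Psi,\qquad W_\Psi(a,b)=\mathbf E\big[\Psi_{a,b}(X_a,X_b)^2\big].$$

Thus $\Psi_{a,b}(X_a,X_b)$ is the expectation of $\Psi(X_0,X_1)$ given $X_a$, $X_b$ and the seed. This is a two-parameter form of the usual semigroup interpolation of a variance [2]. Put

$$\kappa=\lambda^2\sum_{i,j}W_{\nabla_i'\nabla_j''\Phi},\qquad \alpha(s)=\int_0^s\kappa(a,s)\,da,\qquad\beta(s)=\int_s^1\kappa(s,b)\,db.$$

The density $\kappa$ accounts for pairs of flips, and $\alpha,\beta$ are its marginals. To account for single flips, put

$$e_j(x)=\Phi_{s,s}(x,x^j)-\Phi_{s,s}(x,x),\qquad\gamma_j(x)=e_j(x)+e_j(x^j),\qquad d(s)=\tfrac14\langle\gamma^2\rangle .$$

Note that $\gamma$ is unchanged if the two arguments of $\Phi_{s,s}$ are exchanged. For every $s$,

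$$\sigma=\lambda\sum_j\mathbf E[\nabla_j''\Phi(X_0,X_1)]=\langle e\rangle=\tfrac12\langle\gamma\rangle.\tag{2}$$

Since $\langle1\rangle=\lambda N$, the Cauchy–Schwarz inequality gives

$$d(s)\ge\sigma^2/(\lambda N).\tag{3}$$

**LEMMA 2.** *The function $\kappa$ is smooth and nonnegative on $T$, and*

$$\partial_a\kappa\le0,\qquad\partial_b\kappa\ge0,\qquad\partial_a\partial_b\kappa\le0.\tag{4}$$

*Moreover, $\mathbf{Var}[\Phi]\ge\int_0^1d(s)\,ds+\iint_T\kappa$.*

PROOF. Smoothness holds because the state space is finite. Fix $a$ and $x$, and let $G=\Psi_{a,b}(x,\cdot)$. Then $\partial_bG=-LG$, so

$$\partial_bP_{b-a}(G^2)=P_{b-a}\big(L(G^2)-2G\,LG\big)=\lambda\sum_jP_{b-a}\big((\nabla_jG)^2\big).$$

Evaluate at $x$ and average. Since $\nabla_j$ commutes with the semigroup, this gives the first identity below. The second follows by reversing time.

$$\partial_bW_\Psi=\lambda\sum_jW_{\nabla''_j\Psi},\qquad-\partial_aW_\Psi=\lambda\sum_iW_{\nabla'_i\Psi}.$$

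Every $W_\Psi$ is nonnegative, so repeated use of these identities proves (4). They also give $\kappa=-\partial_a\partial_bW_\Phi$, and hence

$$\alpha(s)=\partial_bW_\Phi(0,s)-\partial_bW_\Phi(s,s)=\lambda\sum_jW_{\nabla_j''\Phi}(0,s)-\langle e^2\rangle.\tag{5}$$

Finally, $W_\Phi(0,1)=\mathbf E[\Phi^2]$ and $W_\Phi(0,0)\ge(\mathbf E\Phi)^2$. Therefore

$$\mathbf{Var}[\Phi]\ge\int_0^1\partial_bW_\Phi(0,s)\,ds=\int_0^1\big(\alpha(s)+\langle e^2\rangle\big)ds.$$

By convexity of the square, $\langle e^2\rangle\ge d(s)$. ∎

### 3.3 The cost of one summary

Let $h_i(s)=H(M_i\mid X_s,\text{seed})$, in nats. These functions are continuous on $[0,1]$ and smooth inside it, and their values lie in $[0,n\ln2]$.

The next lemma is an instantaneous form of the thermodynamic uncertainty relations, which bound the precision of a Markov process by its entropy production [13, 18]. We prove the version that we need.

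**LEMMA 3.** *For $0<s<1$,*

$$h_1'(s)\ge\int_0^1\frac{2\sigma^2\,du}{\alpha(s)+(1-u^2)d(s)},\qquad-h_2'(s)\ge\int_0^1\frac{2\sigma^2\,du}{\beta(s)+(1-u^2)d(s)}.$$

PROOF. Let $\pi_x$ be the law of $M_1$ given $X_s=x$ and the seed. As a function of $x$ it satisfies $\partial_s\pi=L\pi$. Differentiating the entropy and pairing $x$ with $x^j$ gives

$$h_1'(s)=\frac12\Big\langle\sum_M(\pi_x-\pi_{x^j})(\ln\pi_x-\ln\pi_{x^j})\Big\rangle=\frac12\int_0^1\langle\chi_c\rangle\,dc,$$

where the sums run over the possible values of $M_1$ and

$$\chi_c=\sum_M\frac{(\pi_x-\pi_{x^j})^2}{c\pi_x+(1-c)\pi_{x^j}}.$$

The quantity $g_{x,j}=\Phi_{0,s}(X_0,x^j)-\Phi_{0,s}(X_0,x)$ depends on $X_0$ only through $M_1$. Its mean is $e_j(x)$ under $\pi_x$ and $-e_j(x^j)$ under $\pi_{x^j}$, so the two means differ by $\gamma_j(x)$.

By (5), $\langle\mathbf{Var}_{\pi_x}g_{x,j}\rangle=\alpha(s)$. The same holds with $\pi_{x^j}$, because $g_{x^j,j}=-g_{x,j}$. If $v_c$ is the variance of $g_{x,j}$ under $c\pi_x+(1-c)\pi_{x^j}$, it follows that

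$$\langle v_c\rangle=\alpha(s)+4c(1-c)d(s).$$

Cauchy–Schwarz gives $\gamma^2\le\chi_cv_c$. A second application, together with (2), gives $4\sigma^2\le\langle\chi_c\rangle\langle v_c\rangle$. Integrate over $c$ and substitute $u=|2c-1|$ to obtain the first claim.

Reversing time and exchanging the inputs preserves $\sigma$ and $\gamma$ and puts $\beta$ in the place of $\alpha$. This gives the second claim. ∎

### 3.4 The cost of two summaries

Lemmas 2 and 3 for a single summary give the constant $2/\ln2$, by Jensen's inequality. To go further we must show that $\alpha$ and $\beta$ cannot both be flat. The following lemma says that, for a suitable class of weights, the extreme case is a constant $\kappa$, whose marginals are linear.

Call a continuous function $\omega$ on $[0,1]$ *admissible* if it is convex and nonincreasing and

$$\omega(1)+\int_0^1\omega\le2\mu,\qquad\text{where }\ \mu=2\int_0^1s\,\omega(s)\,ds.$$

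**LEMMA 4.** *For every admissible $\omega$,*

$$\int_0^1\omega(s)\alpha(s)\,ds+\int_0^1\omega(1-s)\beta(s)\,ds\le2\mu\iint_T\kappa.$$

PROOF. Put $w(a,b)=\omega(b)+\omega(1-a)-2\mu$. We must show $\iint_Tw\kappa\le0$. The definition of $\mu$ gives $\iint_Tw=0$. We first show that $w$ has nonpositive integral over certain strips and rectangles, and then express $\kappa$ in terms of these regions.

*Strips.* The integral of $w$ over $T\cap\{a\le c\}$ is

$$F(c)=\int_0^c(1-a)k(a)\,da,\qquad k(a)=\omega(1-a)+\int_0^1\omega\big(a+t(1-a)\big)dt-2\mu.$$

By admissibility, $k$ is convex and $k(0)\le0$. So $\{k\le0\}$ is an interval starting at 0, and $F$ is first nonincreasing and then nondecreasing. As $F(0)=F(1)=0$, we get $F\le0$.

The reflection $(a,b)\mapsto(1-b,1-a)$ preserves $w$. The integral over $T\cap\{b\ge c\}$ is therefore $F(1-c)\le0$.

*Rectangles.* The strips $\{a\le c\}$ and $\{b\ge c\}$ cover $T$ and meet in $[0,c]\times[c,1]$. The integral of $w$ over this rectangle is thus $F(c)+F(1-c)\le0$. Since $w$ is nonincreasing in $b$, its average over $[0,c]\times[c',1]$ is also nonpositive for every $c'\ge c$.

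*Decomposition.* Let

$$K(a,b)=\iint_{a\le c\le c'\le b}(-\partial_a\partial_b\kappa)(c,c')\,dc\,dc'.$$

Differentiation gives

$$\partial_a(\kappa-K)(a,b)=(\partial_a\kappa)(a,a)\le0,\qquad\partial_b(\kappa-K)(a,b)=(\partial_b\kappa)(b,b)\ge0.$$

So $\kappa-K$ is a nonincreasing function of $a$ plus a nondecreasing function of $b$. Up to an additive constant, it is a nonnegative mixture of indicators of strips. By (4), $K$ is a nonnegative mixture of indicators of rectangles. The constant contributes 0 to $\iint_T w\kappa$, and each indicator contributes at most 0. ∎

### 3.5 Choosing the weights

PROOF OF THEOREM 3. Write $v=1-2s$ and $v_+=\max(v,0)$. On $[0,1]^2$ define

$$f(s,u)=1+\tfrac7{10}v+\tfrac34v_+^3(5u^4-1).$$

Then $\iint f=1$, and direct integration gives

$$\omega(s):=\int_0^1f^2\,du=\big(1+\tfrac7{10}v\big)^2+v_+^6,$$

$$\nu(s):=\int_0^1(1-u^2)f^2\,du=\tfrac23\big(1+\tfrac7{10}v\big)^2-\tfrac47\big(1+\tfrac7{10}v\big)v_+^3+\tfrac{26}{77}v_+^6.$$

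The function $\omega$ is convex and nonincreasing in $s$. It has

$$\mu=\tfrac{209}{300}+\tfrac1{112}=0.705595\ldots,\qquad\omega(1)+\int_0^1\omega=\tfrac9{100}+\tfrac{349}{300}+\tfrac1{14}<1.33,$$

so it is admissible. We claim also that

$$\nu(s)+\nu(1-s)\le2\mu.\tag{6}$$

By symmetry we may take $v\in[0,1]$. The left side is then $\frac43+R(v)$, where

$$R(v)=\tfrac{49}{75}v^2-\tfrac47v^3-\tfrac25v^4+\tfrac{26}{77}v^6.$$

We have $R'(v)=vQ(v)$ with $Q(v)=\frac{98}{75}-\frac{12}7v-\frac85v^2+\frac{156}{77}v^4$. By Descartes' rule of signs, $Q$ has at most two positive roots. Also

$$0<Q(0.57)<0.024,\qquad Q(0.59)<0<Q(1).$$

So the maximum of $R$ on $[0,1]$ is attained at 1 or in $[0.57,0.59]$. At the endpoint, $R(1)<0.02$. On the short interval $Q$ is decreasing and $R(0.57)<0.076$, so $R<0.076+0.02\cdot0.024<0.077$. Since $2\mu-\frac43>0.0778$, this proves (6).

Now integrate the first inequality of Lemma 3 over $s$ and apply Cauchy–Schwarz:

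$$1=\Big(\iint f\Big)^2\le\iint\frac1{\alpha+(1-u^2)d}\cdot\iint f^2\big(\alpha+(1-u^2)d\big)\le\frac{n\ln2}{2\sigma^2}\int_0^1(\omega\alpha+\nu d).$$

The second inequality of Lemma 3, used with $f(1-s,u)$, gives the same bound with integrand $\omega(1-s)\beta(s)+\nu(1-s)d(s)$. Average the two bounds and apply Lemma 4, (6) and Lemma 2:

$$\frac{2\sigma^2}{n\ln2}\le\mu\Big(\iint_T\kappa+\int_0^1d(s)\,ds\Big)\le\mu\,\mathbf{Var}[\Phi].$$

Finally, $2/(\mu\ln2)>4.089$. ∎

### 3.6 Accuracy for Jaccard similarity

We now deduce the lower bound in Theorem 1. The estimator may be biased.

Put $\rho=e^{-2\lambda}$. As $N\to\infty$, the similarity $J(X_0,X_1)$ converges in probability, uniformly in $\lambda$, to

$$\bar J(\lambda)=\frac{1+\rho}{3-\rho}.$$

This function takes every value in $(1/3,1)$, and

$$|\lambda\bar J'(\lambda)|=\frac{4\rho\ln(1/\rho)}{(3-\rho)^2}=\psi(\bar J(\lambda)).$$

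Fix $J$ and $I$. Choose a compact interval $\Lambda$ around $\bar J^{-1}(J)$ whose image lies in the interior of $I$. Suppose that $nE_n(I)\to V<\infty$ along a subsequence.

For each such $n$, take $N$ sufficiently large and a nearly optimal scheme with estimates clipped to $[0,1]$. Then, uniformly on $\Lambda$,

$$\mathbf E\big[(\Phi-\bar J(\lambda))^2\big]\le(V+o(1))/n.$$

In particular the bias $\mathbf E\Phi-\bar J(\lambda)$ is $O(n^{-1/2})$ at both ends of $\Lambda$. By the mean value theorem, its derivative is $O(n^{-1/2})$ at some $\lambda\in\Lambda$. At that point $\sigma=\lambda\bar J'(\lambda)+o(1)$, so Theorem 3 gives

$$V\ge4.089\min_{\lambda\in\Lambda}\psi(\bar J(\lambda))^2.$$

Shrinking $\Lambda$ proves the first claim of Theorem 1. The lower bound in the second claim follows because $\psi(J)/(1-J)\to1$ as $J\to1$. ∎

The same proof applies to estimating $\rho$ itself from two simultaneous $n$-bit messages. It gives the asymptotic local lower bound $4.089(\rho\ln\rho)^2/n$. This exceeds the one-message upper bound in (1) for every $\rho\in[1/e,1)$.

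### 3.7 Accuracy for small differences

We prove the lower bounds in Theorem 2. Fix a small $\theta$ and put $\theta'=\theta(1+3\sqrt\theta)$. Clip the estimates to $[0,m]$. Take $N=m^4$ and $\lambda=tm/N$, where $t\in[\theta,1-\theta]$. Terms $o(1)$ refer to $m\to\infty$ and are uniform in $t$.

#### 3.7.1 Removing the fluctuation of the true distance

The distance $D$ is binomial with parameters $N$ and $(1-e^{-2\lambda})/2$. Its mean is at most $tm$ and its variance is $tm-o(1)$. Differentiating the law of $(X_0,X_1)$ in $\lambda$ gives

$$d_0:=\frac{\sigma^2}{\lambda N}=\frac{4\lambda}{e^{4\lambda}-1}\cdot\frac{\mathbf{Cov}[\Phi,D]^2}{\mathbf{Var}[D]}=\frac{\mathbf{Cov}[\Phi,D]^2}{\mathbf{Var}[D]}-o(1).$$

The last step uses $\mathbf{Var}[\Phi]\le m^2$ and $\lambda\le m^{-3}$.

Let $\eta=\mathbf E[(\Phi-D)^2]$. Then

$$\mathbf{Var}[\Phi]-d_0=\min_c\mathbf{Var}[\Phi-cD]+o(1)\le\eta+o(1),$$

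$$\mathbf{Cov}[\Phi,D]\ge\mathbf{Var}[D]-\sqrt{\eta\,\mathbf{Var}[D]}.$$

Define $\xi(s)=(\alpha(s)+d(s))/d_0-1$. By (3), $\xi\ge\alpha/d_0$. For $\varepsilon\le2\theta$, the two displays and Lemma 2 show that

$$\eta\le(\varepsilon+o(1))\,tm\quad\Longrightarrow\quad d_0>0\ \text{ and }\ \int_0^1\xi\le\frac{\varepsilon}{(1-\sqrt\varepsilon)^2}+o(1).\tag{7}$$

The event $D>m$ contributes only $o(1)$ to $\eta$, by a Chernoff bound.

Next we evaluate the integral in Lemma 3. With $q=\sqrt{d/(\alpha+d)}$, it equals

$$\frac{\sigma^2}{(\alpha+d)q}\ln\frac{1+q}{1-q}.$$

Here $q\le1$ and $\frac{1+q}{1-q}\ge\frac{4q^2}{1-q^2}=4d/\alpha$. Writing $\ln_+=\max(\ln,0)$, we obtain

$$h_1'(s)\ge tm\,\frac{\ln_+(4d_0/\alpha(s))}{1+\xi(s)}.\tag{8}$$

We linearize (8) using the following inequality, valid for $x>0$, $\xi\ge0$ and $y\ge1$:

$$\frac{\ln_+(4/x)}{1+\xi}\ge\ln(4y)+1-xy-\xi\ln(4ey).\tag{9}$$

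To see it, note that $\ln(4y)+1-xy$ is at most both $\ln(4/x)$ and $\ln(4ey)$, and that $1/(1+\xi)\ge1-\xi$.

#### 3.7.2 Absolute error

Take $t=1-\theta$. Then (7) applies with $\varepsilon=\theta/(1-\theta)$, so for large $m$ we have $\iint_T\kappa/d_0\le\int\xi\le\theta'$. Use the weight

$$\omega(s)=\frac{4-3s}{1+3s}.$$

It is convex and decreasing, with

$$\mu=\tfrac73-\tfrac{20}9\ln2=0.7930\ldots,\qquad\omega(1)+\int_0^1\omega=\tfrac{10}3\ln2-\tfrac34<1.57,$$

so it is admissible. Also $\int_0^1\ln\omega=0$, because $\omega(1-s)=1/\omega(s)$.

Apply (9) to (8) with $x=\alpha/d_0$ and $y=\omega(s)/(\mu\theta')$. Do the same for the second summary, with $\beta$ and $\omega(1-s)$. Integrate over $s$ and average the two results. By Lemma 4, the averaged integral of $xy$ is at most 1. Hence

$$\frac{n\ln2}{(1-\theta)m}\ge\ln\frac4{\mu\theta'}-O\Big(\theta\ln\frac1\theta\Big).$$

Since $4/\mu>5.04$, the bound on $n_{\rm abs}$ follows.

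#### 3.7.3 Relative error

Here we use one summary but all values of $t$. Since $\eta\le\theta(t^2m+t)+o(1)$, we may take $\varepsilon=\theta t$ in (7). For large $m$ this gives $\int_0^1\xi\le\theta't$.

Let $H(\tau)$ be the entropy of $M_1$ given the seed and the state at time $\tau$ of the walk with rate $m/N$. Then $h_1(s)=H(ts)$ for each $t$.

The function $G(x)=\ln(4/x)/(1+x)$ decreases from $\infty$ to 0 on $(0,4]$. Define $x(\tau)\in(0,4]$ by $G(x(\tau))=H'(\tau)/m$. From (8) and $\alpha/d_0\le\xi$ we get $x(ts)\le\xi(s)$. Therefore

$$A(t):=\int_0^tx(\tau)\,d\tau\le\theta't^2\qquad\text{for }\theta\le t\le t_1:=1-\theta.$$

Put $y(\tau)=1/(2\theta'\max(\tau,\theta))$. Integration by parts gives

$$\int_0^{t_1}xy\,d\tau=\frac1{2\theta'}\Big(\frac{A(t_1)}{t_1}+\int_\theta^{t_1}\frac{A(\tau)}{\tau^2}d\tau\Big)\le t_1.$$

Now apply (9) with $\xi=x$:

$$\frac{n\ln2}m\ge\int_0^{t_1}G(x(\tau))\,d\tau\ge\int_0^{t_1}\ln(4y)\,d\tau-O\Big(\theta\ln\frac1\theta\Big)=\ln\frac{2e}{\theta'}-O\Big(\theta\ln\frac1\theta\Big).$$

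Together with Section 2.2.1, this completes the proof of Theorem 2. ∎

## 4. COMPARISON WITH THE ODD SKETCH

### 4.1 Choice of load

To compare constants we need that of the original estimator [12]. Fix $J$ and a load $\ell>0$, use $k=\lceil\ell n/(2(1-J))\rceil$ minhashes, and let $n\to\infty$.

The number $m$ of minhash entries that do not cancel is twice a binomial variable. It has mean $\ell n+O(1)$ and variance $2\ell Jn+O(1)$. Expanding the exact variance formula in [12, Section 2.3.2] gives

$$\mathbf{Var}[z\mid m]=\tfrac n4\big(1-e^{-4m/n}(1+4m/n)\big)+O(1).$$

Near the mean of $m$, the function $\mathbf E[z\mid m]$ has slope $e^{-2\ell}+o(1)$. The fluctuation of $m$ therefore adds $2\ell Je^{-4\ell}n+o(n)$ to $\mathbf{Var}[z]$.

By bounded differences, $z$ has sub-Gaussian tails at scale $\sqrt n$. We may thus linearize the estimator $1+\frac n{4k}\ln(1-2z/n)$, which yields

$$\frac{n\cdot\mathrm{MSE}}{(1-J)^2}\longrightarrow\frac{e^{4\ell}-1-4\ell+8\ell J}{4\ell^2}.$$

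As $J\to1$ this tends to $(e^{4\ell}-1+4\ell)/(4\ell^2)$. That function is convex, and its derivative vanishes at $\ell=1/2$, where its value is $e^2+1$. The load $1/2$, found experimentally in [12], is thus exactly optimal in this limit.

### 4.2 The constants

The table lists $n\cdot\mathrm{MSE}/(1-J)^2$ as $n\to\infty$ and then $J\to1$, for schemes tuned to $J$.

| Scheme or bound | Constant |
|---|---|
| Odd Sketch [12] | 8.39 |
| Compressed parity sketch (Section 2.2.2) | at most 4.92 |
| **Any two summaries (Theorem 1)** | **at least 4.08** |
| One summary and one full set [7] | at most 2.89 |
| Previous lower bound [7] | at least 0.72 |

## 5. CONCLUSION

At high similarity and for large $n$, a compressed parity sketch has standard error within 10% of the best that any two summaries can achieve. Summarizing both sets costs at least 41% more bits per summary than summarizing only one. For small symmetric differences under a relative error guarantee, the compressed Odd Sketch is asymptotically optimal.

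We have not determined the exact constant in Theorem 1, or the exact constant for $n_{\rm abs}$. Our proof charges each summary only for its entropy given the other *set*. Its entropy given the other *summary* can be larger, and using this difference may narrow both gaps.
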